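# A Short Proof of Global Convergence for the Flexible Inexact Restoration Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Bueno, Haeser and Martínez for their flexible Inexact Restoration method, which minimizes a smooth function subject to equality constraints on a polytope. The hypotheses of that theorem include uniform progress in restoration, tangent directions of sufficient descent, and bounded multiplier estimates for which the projected gradient of the Lagrangian tends to zero. We show that the hypotheses on directions and multipliers force the directions to vanish, so no estimate of the step sizes is needed. The same compactness argument shows that all cluster points are KKT points, without constraint qualifications. The proof uses neither the Lipschitz hypothesis nor the sufficient decrease hypothesis on the line search. If the latter is kept and the projected gradient hypothesis is dropped, a brief additional argument recovers all the original conclusions except the one on multipliers.

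**Key words:** Nonlinear Programming, Inexact Restoration, Global Convergence, Lagrange Multipliers.

**AMS Subject Classification:** 90C30, 49K99, 65K05.

## 1 Introduction

An algorithm for constrained optimization has to reduce both the infeasibility and the objective function. Inexact Restoration (IR) methods [1, 2] pursue these goals in turn:

1. The current point $x^k$ is replaced by a less infeasible point $y^{k+1}$.
2. A step from $y^{k+1}$ is taken along an approximately tangent direction $d^k$, and the result is compared with $x^k$.

Fischer and Friedlander [3] made this comparison by a line search on a penalty function. Bueno, Haeser and Martínez [4] added multiplier estimates to the merit function and relaxed the acceptance rules. Their main result, [4, Theorem 2.2], is the subject of this paper. Later work on other IR algorithms has addressed worst-case complexity [5], stronger sequential optimality conditions [6], and a general framework for merit functions [7].

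The proof in [4] follows the plan of [3] and rests on six lemmas and a corollary. After bounding the penalty parameter and summing the infeasibilities, it bounds the step sizes from below by Lipschitz estimates. A second summation then gives $d^k\to0$. Optimality is obtained through a sequential optimality condition [8], a theorem on constraint qualifications [9], and a separate boundedness argument for multipliers.

In this work we replace everything after the first summation with one observation. The slope of the Lagrangian along a tangent direction does not depend on the multiplier. We may therefore evaluate it with the *next* multiplier estimate, for which the hypotheses of the theorem make $y^{k+1}$ asymptotically stationary on the whole polytope. A stationary point has no descent direction in the polytope, so $d^k\to0$, and the KKT conditions come out of the same limit. This is Lemma 3.3, which takes the place of Lemmas 3.3–3.6 and Corollary 3.1 of [4]. We have not seen this argument in the IR literature.

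The other ingredients are known. Theorem 2.1 and Lemma 3.1 condense the corresponding arguments of [4]. The irrelevance of the multiplier on the tangent space appears, for projections, in [4, Lemma 3.5]. In Lemma 3.2 we make the merit function monotone by adding a multiple of the penalty parameter. This device is used for stochastic IR by Bellavia, Krejić, Morini and Rebegoldi [10, Definition 3.5], and in a similar form for sequential quadratic programming in [11, Lemma 11].

Section 2 recalls the method and shows that it is well defined. Section 3 lists the assumptions and proves the theorem, quoting only elementary facts on projections and polyhedra. Section 4, which that proof does not need, shows what remains true without the projected gradient hypothesis. Section 5 contains the conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, and $\nabla h=(\nabla h_1,\dots,\nabla h_m)$.
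- $P_C$ is the Euclidean projection onto a nonempty closed convex set $C$. For $x\in C$, one has $P_C(x-g)=x$ if and only if $g^T(z-x)\ge0$ for all $z\in C$.
- Gradients of the Lagrangian are taken with respect to $x$.

## 2 Basic Method

The problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $\Omega$ is a polytope, hence convex and compact. The Lagrangian and the merit function are

$$L(x,\lambda)=f(x)+\lambda^Th(x),\qquad \Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)\|h(x)\|.$$

We restate Algorithm 2.1 of [4] with the abbreviations

$$\delta_k=\|h(x^k)\|-\|h(y^{k+1})\|,\qquad \Delta_k=L(y^{k+1},\lambda^{k+1})-L(x^k,\lambda^k).$$

**Algorithm 2.1.** Flexible Inexact Restoration.

**Step 0.** *Initialization.* Choose $x^0\in\Omega$, $\lambda^0\in\mathbb R^m$ and $\theta_{-1}\in(0,1)$. Put $k=0$.

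**Step 1.** *Restoration.* If $h(x^k)=0$, put $y^{k+1}=x^k$. Otherwise look for $y^{k+1}\in\Omega$ with $\delta_k>0$, and stop if none is found.

**Step 2.** *Multipliers.* Choose $\lambda^{k+1}\in\mathbb R^m$.

**Step 3.** *Direction.* Choose $d^k$ with $y^{k+1}+d^k\in\Omega$. If $d^k\neq0$, require that, for some $c_k>0$ and all small $t>0$,

$$\nabla L(y^{k+1},\lambda^{k+1})^Td^k<0,\qquad \|h(y^{k+1}+td^k)\|\le\|h(y^{k+1})\|+c_kt^2\|d^k\|^2. \tag{2}$$

**Step 4.1.** *Decrease parameters.* Choose $0\le s_k<r_k<1$ with $\|h(y^{k+1})\|\le r_k\|h(x^k)\|$.

**Step 4.2.** *Penalty parameter.* Let $\theta_k$ be the supremum of the $\theta\in[0,\theta_{k-1}]$ that satisfy

$$\Phi(y^{k+1},\lambda^{k+1},\theta)\le\Phi(x^k,\lambda^k,\theta)-\tfrac{1-s_k}{2}\,\delta_k. \tag{3}$$

**Step 4.3.** *Line search.* Call $t$ *acceptable* if

$$L(y^{k+1}+td^k,\lambda^{k+1})<L(y^{k+1},\lambda^{k+1}), \tag{4}$$

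$$\Phi(y^{k+1}+td^k,\lambda^{k+1},\theta_k)\le\Phi(x^k,\lambda^k,\theta_k)-\tfrac{1-r_k}{2}\,\delta_k. \tag{5}$$

If $d^k=0$, put $t_k=1$. Otherwise backtrack to an acceptable $t_k\in(0,1]$ such that either $t_k=1$ or some $\bar t_k\in[t_k,10t_k]$ is not acceptable.

**Step 4.4.** *Update.* Put $x^{k+1}=y^{k+1}+t_kd^k$, increase $k$ by one, and return to Step 1.

Expanding $\Phi$ shows that (3) is equivalent to

$$\theta\,(\Delta_k+\delta_k)\le\tfrac{1+s_k}{2}\,\delta_k. \tag{6}$$

**Theorem 2.1.** *If $x^k\in\Omega$, $\theta_{k-1}>0$ and Step 1 succeeds, then the iteration can be completed, with $\theta_k>0$ and $x^{k+1}\in\Omega$. Inequality (5) holds for $t=0$ and for $t=t_k$.*

*Proof.* Steps 2, 3 and 4.1 always have admissible choices; in Step 3, $d^k=0$ is one. Either $\delta_k>0$, or $h(x^k)=0$ and $\Delta_k=\delta_k=0$. In both cases (6) holds for small $\theta>0$. Hence $\theta_k>0$, and $\theta_k$ satisfies (3) by continuity. Since $s_k<r_k$, (5) holds for $t=0$. This settles the case $d^k=0$.

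If $d^k\ne0$, then (2) shows that, for each $\theta\in(0,1]$ and all small $t>0$,

$$\Phi(y^{k+1}+td^k,\lambda^{k+1},\theta)-\Phi(y^{k+1},\lambda^{k+1},\theta)\le t\,\theta\,\nabla L(y^{k+1},\lambda^{k+1})^Td^k+o(t)<0.$$

Taking $\theta=1$ gives (4), and taking $\theta=\theta_k$ gives (5). So backtracking terminates, for instance by halving from $t=1$. Finally, $x^{k+1}\in\Omega$ by convexity. $\square$

## 3 Assumptions and Global Convergence

We first recall the optimality conditions involved. A feasible point $x^*$ is a *KKT point* with multiplier $\lambda^*$ if

$$\nabla L(x^*,\lambda^*)^T(z-x^*)\ge0\quad\text{for all } z\in\Omega. \tag{7}$$

By Farkas' lemma this is the usual KKT system, with the multipliers of the linear constraints defining $\Omega$ left implicit. For $y\in\Omega$, let

$$T(y)=\{z\in\Omega:\nabla h(y)^T(z-y)=0\}.$$

A feasible point $x^*$ satisfies *L-AGP* [8] if some sequence $z^k\to x^*$ in $\Omega$ has $P_{T(z^k)}(z^k-\nabla f(z^k))-z^k\to0$.

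The assumptions of [4] are the following. Their constants do not depend on $k$.

**Assumption P1.** The derivatives $\nabla f$ and $\nabla h$ are Lipschitz continuous on $\Omega$.

**Assumption A1.** Step 1 always succeeds. For some $r\in[0,1)$ and $\beta>0$, one has $r_k\le r$ and $\Delta_k\le\beta\|h(x^k)\|$.

By Step 4.1, this assumption implies

$$\delta_k\ge(1-r)\|h(x^k)\|. \tag{8}$$

**Assumption A2.** For some $\sigma>0$, the directions satisfy $y^{k+1}+d^k\in\Omega$ and

$$\nabla h(y^{k+1})^Td^k=0,\qquad \nabla L(y^{k+1},\lambda^{k+1})^Td^k\le-\sigma\|d^k\|^2, \tag{9}$$

$$\sigma\,\|P_{T(y^{k+1})}(y^{k+1}-\nabla L(y^{k+1},\lambda^{k+1}))-y^{k+1}\|\le\|d^k\|. \tag{10}$$

(The definition of this projection in [4] has $y-y^k$, a misprint for $y-y^{k+1}$. We use (10) only in Section 4.)

**Assumption A3.** For some $\gamma>0$, the step $t=t_k$ satisfies

$$L(y^{k+1}+td^k,\lambda^{k+1})\le L(y^{k+1},\lambda^{k+1})-\gamma t\|d^k\|^2. \tag{11}$$

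If $t_k\neq1$, some $t\le10t_k$ violates (5) or (11).

**Assumption A4.** The sequence $\{\lambda^k\}$ is bounded.

**Assumption A5.** $P_\Omega(y^k-\nabla L(y^k,\lambda^{k+1}))-y^k\to0$.

Under A1, Theorem 2.1 shows by induction that the algorithm generates infinite sequences. The first lemma bounds the penalty parameter.

**Lemma 3.1.** *Under Assumption A1, there is $\bar\theta>0$ such that $\theta_k\ge\bar\theta$ for all $k$.*

*Proof.* Put $B=1+\beta/(1-r)$. By A1 and (8), $\Delta_k+\delta_k\le B\delta_k$, so (6) holds for $0\le\theta\le1/(2B)$. Thus $\theta_k\ge\min\{\theta_{k-1},1/(2B)\}$, and $\bar\theta=\min\{\theta_{-1},1/(2B)\}$ works. $\square$

The second lemma gives feasibility in the limit.

**Lemma 3.2.** *Under Assumptions A1 and A4, $\sum_k\|h(x^k)\|<\infty$.*

*Proof.* By A4 and compactness, there is $M\ge0$ with $L(x^k,\lambda^k)-\|h(x^k)\|+M\ge0$ for all $k$. Then

$$V_k(\theta)=\Phi(x^k,\lambda^k,\theta)+M\theta=\|h(x^k)\|+\theta\,\big[L(x^k,\lambda^k)-\|h(x^k)\|+M\big]$$

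is nonnegative and nondecreasing for $\theta\ge0$. By (5), (8) and $\theta_k\le\theta_{k-1}$,

$$V_{k+1}(\theta_k)+\tfrac{(1-r)^2}{2}\|h(x^k)\|\le V_k(\theta_k)\le V_k(\theta_{k-1}).$$

Summing over $k$ gives $\frac{(1-r)^2}{2}\sum_k\|h(x^k)\|\le V_0(\theta_{-1})$. $\square$

The third lemma gives optimality. Its proof makes no use of the step sizes or of the merit function.

**Lemma 3.3.** *Suppose that the algorithm does not stop and that Assumptions A2, A4 and A5 hold. Then every cluster point $(x^*,\lambda^*)$ of $\{(y^k,\lambda^{k+1})\}$ satisfies (7), and $d^k\to0$.*

*Proof.* Taking limits in A5 gives $P_\Omega(x^*-\nabla L(x^*,\lambda^*))=x^*$, which is (7).

The sequence $\{d^k\}$ is bounded because $\Omega$ is. Let $d$ be any of its cluster points. By A4, there is a subsequence along which $(y^{k+1},\lambda^{k+2},d^k)$ converges to some $(x^*,\lambda^*,d)$. Then $x^*+d\in\Omega$, and $(x^*,\lambda^*)$ satisfies (7). By (9),

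$$\nabla L(y^{k+1},\lambda^{k+2})^Td^k=\nabla L(y^{k+1},\lambda^{k+1})^Td^k\le-\sigma\|d^k\|^2.$$

Passing to the limit and using (7) with $z=x^*+d$, we obtain

$$0\le\nabla L(x^*,\lambda^*)^Td\le-\sigma\|d\|^2.$$

Hence $d=0$. $\square$

We can now prove Theorem 2.2 of [4], keeping the numbering of its nine items. The original assumes P1 and A1–A5. It asserts item 8 only at points that satisfy the Constant Positive Generators (CPG) constraint qualification, and item 9 only at points that satisfy the Mangasarian–Fromovitz constraint qualification. The statement below therefore contains it.

**Theorem 3.1.** *Under Assumptions A1, A2, A4 and A5:*

1. *Every iterate $x^k$ is well defined.*
2. *The penalty parameters $\theta_k$ are bounded below by some $\bar\theta>0$.*
3. *$\|h(x^k)\|\to0$ and $\|h(y^k)\|\to0$, and all cluster points of $\{x^k\}$ and $\{y^k\}$ are feasible.*
4. *$d^k\to0$.*
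5. *$\|y^k-x^k\|\to0$.*
6. *A point is a cluster point of $\{x^k\}$ if and only if it is one of $\{y^k\}$.*
7. *Every cluster point of $\{x^k\}$ satisfies L-AGP.*
8. *Every cluster point of $\{x^k\}$ is a KKT point.*
9. *For every cluster point $x^*$ of $\{x^k\}$, some cluster point $\lambda^*$ of $\{\lambda^k\}$ is a Lagrange multiplier for $h(x)=0$ at $x^*$.*

*Proof.* Item 1 follows from Theorem 2.1, and item 2 is Lemma 3.1. Item 3 follows from Lemma 3.2, the inequality $\|h(y^{k+1})\|\le\|h(x^k)\|$, and the continuity of $h$. Item 4 is in Lemma 3.3. It gives items 5 and 6, since $\|x^{k+1}-y^{k+1}\|\le\|d^k\|$.

Let $x^*$ be a cluster point of $\{x^k\}$; it is feasible by item 3. By item 6 and A4, some pair $(x^*,\lambda^*)$ is a cluster point of $\{(y^k,\lambda^{k+1})\}$. Lemma 3.3 gives (7), which proves items 8 and 9.

For $z\in T(x^*)$, (7) reads $\nabla f(x^*)^T(z-x^*)\ge0$. Thus $P_{T(x^*)}(x^*-\nabla f(x^*))=x^*$, and the constant sequence $z^k=x^*$ proves item 7. $\square$

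**Remark.** Assumption P1 was not used. It remains a convenient way to guarantee that tangent directions meet the second requirement in (2).

## 4 Role of Assumption A5

Theorem 3.1 has no hypothesis beyond those of [4], but it draws more from A5. The proof in [4] needs A5 only for item 9. Moreover, [4, Section 4] verifies A5 for a particular choice of multipliers by using $d^k\to0$, so it is useful to have that limit independently of A5.

The next theorem provides it. The proof combines the second summation of [3, 4] with the classical contradiction argument for Armijo's rule [12, Section 1.2], which avoids P1.

For $x\in\Omega$, let $N(x)=\{v: v^T(z-x)\le0\text{ for all }z\in\Omega\}$. This is the cone generated by the linear constraints active at $x$. For item 8 only, we use the following published result [9].

> *Let $x^*$ be feasible and satisfy CPG. If there are $z^k\to x^*$, $\nu^k\in\mathbb R^m$ and $v^k\in N(x^*)$ with $\nabla L(z^k,\nu^k)+v^k\to0$, then $x^*$ is a KKT point.*

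**Theorem 4.1.** *Under Assumptions A1–A4, items 1–7 of Theorem 3.1 hold, and every cluster point of $\{x^k\}$ that satisfies CPG is a KKT point.*

*Proof.* Items 1–3 were proved without A5. By A1 and (11),

$$\gamma t_k\|d^k\|^2\le L(x^k,\lambda^k)-L(x^{k+1},\lambda^{k+1})+\beta\|h(x^k)\|.$$

The partial sums of the right side are bounded, by A4 and Lemma 3.2. Hence $t_k\|d^k\|^2\to0$.

Suppose that $\|d^k\|\ge\varepsilon>0$ along a subsequence. Along it $t_k\to0$, so Step 4.3 eventually supplies positive steps $\bar t_k\to0$ that are not acceptable. Now $\nabla f$ and $\nabla h$ are uniformly continuous on $\Omega$, and $\{d^k\}$ and $\{\lambda^k\}$ are bounded. Expanding $L$ and $h$ to first order and using (9), we get along the subsequence, for $\theta\in[\bar\theta,1]$ and $t\in(0,1]$,

$$\Phi(y^{k+1}+td^k,\lambda^{k+1},\theta)-\Phi(y^{k+1},\lambda^{k+1},\theta)\le-t\,\bar\theta\sigma\varepsilon^2+o(t),$$

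where $o(t)$ is uniform in $k$ and $\theta$. Take $\theta=1$ and $\theta=\theta_k$, and recall that (5) holds for $t=0$. It follows that $\bar t_k$ is eventually acceptable, a contradiction. This proves item 4, and hence items 5 and 6.

Let $x^*$ be a cluster point of $\{x^k\}$, and pass to a subsequence with $y^{k+1}\to x^*$. The columns of $\nabla h(y^{k+1})$ are orthogonal to $T(y^{k+1})-y^{k+1}$, so the projection in (10) equals

$$p^k=P_{T(y^{k+1})}(y^{k+1}-\nabla f(y^{k+1})).$$

By (10) and item 4, $p^k-y^{k+1}\to0$. This is item 7.

The projection problem is linearly constrained, so it has multipliers $\nu^k\in\mathbb R^m$ and $v^k\in N(p^k)$ with

$$\nabla L(y^{k+1},\nu^k)+v^k=y^{k+1}-p^k\to0.$$

Since $p^k\to x^*$, for large $k$ every constraint active at $p^k$ is active at $x^*$. Thus $v^k\in N(x^*)$, and the quoted result completes the proof. $\square$

Item 9 can fail without A5. Take $f(x)=h(x)=x$ and $\Omega=[-1,1]$, with $x^k=y^k=d^k=\lambda^k=0$ and $r_k=1/2$ throughout. Assumptions P1 and A1–A4 hold, and so does the Mangasarian–Fromovitz condition at $0$. However, the only multiplier there is $-1$.

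## 5 Conclusions

The global convergence theorem of [4] follows from three short arguments:

- A linear inequality in $\theta$ bounds the penalty parameter.
- One telescoping sum gives feasibility.
- One passage to the limit gives $d^k\to0$, the KKT conditions, and the multipliers.

Under A1, A2, A4 and A5, no lower bound on the step sizes and no constraint qualification enters the proof. When A5 is not known in advance, A3 takes its place for the first eight original conclusions, at the cost of the additional argument in Section 4.
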